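# Linear Scale-free Protocols for Robust Regulated Output Synchronization of Heterogeneous Multi-agent Systems: Solvability and Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies regulated output synchronization of heterogeneous linear agents on directed networks when the state and input matrices of each agent carry an unstructured error. The agents have $p$ outputs and come from a finite list of models that are stabilizable, detectable from a local measurement, and free of zeros at the reference frequencies. The protocols are linear, time-invariant and finite-dimensional, use localized information exchange, and do not depend on agent labels. We prove that one protocol can tolerate errors of a fixed size on all networks reached by the reference exactly in two cases. Either every agent can read its output from its local measurement, or the references are constant and all unreadable output directions lie on one line. We also treat networks of at most $N$ agents. If some output is unreadable and the references are sums of sinusoids with at least one nonzero frequency, the best tolerance attainable with $m\ge p$ communication channels is of order $\min\{1,m/N\}$.

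## I. Introduction

In a multi-agent system (MAS), synchronization means that the agents approach a common trajectory although each of them interacts only with its neighbors. The problem arises in vehicle formations, sensor networks and power grids; see [1] for a survey. Such networks grow and change, so a protocol that needs no retuning is desirable.

For heterogeneous networks the usual goal is output synchronization, which requires a common internal model [2]. Agents that have a local measurement of their own state are called introspective, and they can be reshaped into a common model by local feedback [3]. Nojavanzadeh, Liu, Saberi and Stoorvogel [4] combined this idea with an exchange of protocol states. Their linear protocols are *scale-free*: one design works for every number of agents and every suitably connected graph. Disturbances are treated in [5], [6], and practical synchronization in [7].

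The reshaping in [4] uses the exact agent models. For a single plant, model errors are handled by the internal model principle [8], [9]. For networks, two approaches are known. Agents that measure their own outputs can robustly track synchronized reference generators [10]. Otherwise an internal model is driven by relative outputs [11], [12], and then either the graph is acyclic or the guaranteed tolerance depends on the graph.

Robust synchronization with graph-dependent margins is studied in [13], [14]. Size-independent guarantees are available on undirected graphs [15], [16]. In the other direction, standard high-order consensus laws become unstable as the network grows [17], and transmission delays destroy periodic agreement trajectories [18]. These negative results concern given protocol structures. They do not say whether a better protocol, with more states and more communication, could be both scale-free and robust.

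In this paper we answer that question for the protocol class of [4], with arbitrary order and arbitrary message dimension. The errors are unstructured perturbations of the state and input matrices. Under Assumptions 1 and 2 below, the results are as follows.

- A **robust scale-free** protocol exists if and only if each agent's output is a linear function of its local measurement, apart from one exceptional case: constant references with a single unreadable direction. Detectability from the local measurement, which suffices in [4], is therefore not enough.
- If an output is unreadable and a reference frequency is nonzero, a protocol with $m$ channels tolerates errors of size at most $O((m+p)/N)$ on networks of at most $N$ agents. This holds even if it is designed for that $N$.
- For $m\ge p$ this bound is attained, up to the cap at one, when the exosystem is semisimple. For every exosystem, $O(N)$ channels give a tolerance independent of $N$.

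The notion of readability comes from [8], and the positive result for readable outputs follows the idea of [10]. Lemma 5 is a sector version of a known property of stable polynomials in two variables [19]. Lemma 6 adapts the polygon argument of Dmitriev and Dynkin [20], and Lemma 7 uses the aggregation of Markov chains with several time scales [21], [22].

### Notations and definitions

We write $\jmath$ for the imaginary unit and $\bar{\mathbb C}_+$ for the closed right half plane. For a matrix $A$, the transpose is $A^{\mathsf T}$, the pseudoinverse is $A^+$, the spectral norm is $\|A\|$, and the largest absolute row sum is $\|A\|_\infty$. A nonnegative matrix with unit row sums is called stochastic, even if it is not square.

A weighted directed graph has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, we say that node $i$ *listens to* node $j$. The Laplacian $L$ is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Its nonzero eigenvalues have positive real part. The algebraic multiplicity of its zero eigenvalue is the number of strongly connected components that listen to no outside node. For any square matrix $L$ we put
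$$R_L(\sigma)=\sigma(\sigma I+L)^{-1}.$$
If $L$ is a Laplacian and $\sigma>0$, this matrix is stochastic.

## II. Problem Formulation

A finite list of nominal models $(A_\tau,B_\tau,C_\tau,C^z_\tau)$ is given. Each agent has one of these models, called its *type*, and a type may occur any number of times. Agent $i$ is described by
$$\dot x_i=(A_i+\Delta A_i)x_i+(B_i+\Delta B_i)u_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^zx_i. \tag{1}$$
Here $y_i\in\mathbb R^p$ is the output, $z_i$ is the local measurement, and $\Delta_i=(\Delta A_i\ \ \Delta B_i)$ is an unknown real constant matrix.

The reference $y_r(t)\in\mathbb R^p$ is any solution of
$$\psi(d/dt)\,y_r=0, \tag{2}$$
where $\psi$ is a given real monic polynomial of positive degree. Solutions of this equation, of any dimension, are called *$\psi$-signals*. They are the outputs of an exosystem with minimal polynomial $\psi$ and an unknown output matrix.

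A nonempty root set $\mathscr C$ has access to the reference. Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. The network supplies agent $i$ with
$$\tilde\zeta_i=\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad \hat\zeta_i=\sum_j a_{ij}(\eta_i-\eta_j), \tag{3}$$
where $\eta_i\in\mathbb R^m$ is generated by the protocol. We call $m$ the number of *channels*. As in [4], a protocol has the form
$$\begin{aligned}
\dot x_{i,c}&=A_{i,c}x_{i,c}+B_{i,c}\tilde\zeta_i+C_{i,c}\hat\zeta_i+D_{i,c}z_i,\\
u_i&=E_{i,c}x_{i,c}+F_{i,c}\tilde\zeta_i+G_{i,c}\hat\zeta_i+H_{i,c}z_i,\qquad \eta_i=M_{i,c}x_{i,c}.
\end{aligned}\tag{4}$$
Its order is arbitrary but finite. Agents with the same type and the same $\iota_i$ use the same matrices.

**Definition 1.** $\mathbb G^N_{\mathscr C}$ is the set of graphs on $N$ nodes in which information from $\mathscr C$ reaches every node along a directed path.

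For these graphs, all eigenvalues of $\tilde L=L+\operatorname{diag}\{\iota_i\}$ have positive real part.

**Definition 2.** A protocol *tolerates $\varepsilon$ up to size $N$* if the following holds for every $N'\le N$, every root set, every graph in $\mathbb G^{N'}_{\mathscr C}$, every assignment of types, and all errors with $\|\Delta_i\|\le\varepsilon$. The closed-loop matrix is Hurwitz, and $y_i(t)-y_r(t)\to0$ for all $i$, all initial conditions and all references (2).

**Problem 1.** The **scalable robust regulated output synchronization problem** is to find one protocol (4) and one $\varepsilon>0$ such that the protocol tolerates $\varepsilon$ up to every size.

**Problem 2.** The **robustness margin problem** is to determine the order of
$$\varepsilon^*(N,m)=\sup\{\varepsilon\in(0,1]:\text{ some protocol with $m$ channels tolerates $\varepsilon$ up to size $N$}\},$$
with $\sup\emptyset=0$. Here the protocol may depend on $N$.

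We make the following assumptions.

**Assumption 1.** For each type $\tau$:

1. $(A_\tau,B_\tau)$ is stabilizable and $(C^z_\tau,A_\tau)$ is detectable.
2. $\begin{pmatrix}A_\tau-sI&B_\tau\\C_\tau&0\end{pmatrix}$ has full row rank at every root $s$ of $\psi$.

**Assumption 2.** All roots of $\psi$ lie on the imaginary axis. We denote their largest multiplicity by $q$.

The rank condition is the usual one for robust regulation of a single plant [9]. The answers to both problems involve the following subspaces.

**Definition 3.** The *unreadable subspace* of type $\tau$ is $\mathcal U_\tau=C_\tau\ker C^z_\tau\subseteq\mathbb R^p$. We put $\mathcal U=\sum_\tau\mathcal U_\tau$.

Thus $\mathcal U_\tau=\{0\}$ exactly when $y$ is a linear function of $z$.

## III. Scalable Robust Regulated Output Synchronization

In this section we solve Problem 1. We first construct a protocol and then show that no protocol succeeds in any further case.

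### A. Architecture of the protocol

The protocol has two modules.

1. A local servo-compensator makes a filtered estimate of the agent's output follow a command $v_i$.
2. A collaborative filter produces the commands. It has $q$ stages in series, and each stage averages $\mu$ parallel branches with parameters $b_1,\dots,b_\mu>0$.

One branch is enough for Problem 1. Several branches are used in Section IV.

### B. Protocol design

**Step 1: choosing the internal models.** Let $(\Phi,\Psi)$ consist of $p$ copies of the controllable companion pair with characteristic polynomial $\psi$. Let $(A_\phi,B_\phi,C_\phi)$ be a minimal real realization of $\phi(s)I_p$, where
$$\phi(s)=\frac1{s+1}+\sum_{\psi(s_0)=0}\frac1{s-s_0}$$
and the sum is over distinct roots. The function $\sigma(s)=1/\phi(s)$ is analytic on $\bar{\mathbb C}_+$. It vanishes at the roots of $\psi$ and has positive real part elsewhere in $\bar{\mathbb C}_+$.

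**Step 2: designing local compensators.** Let $\Pi_i$ be the orthogonal projection onto $\ker C_i^z$, and choose $H_i$ so that $A_i-H_iC_i^z$ is Hurwitz. Set
$$\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^z\hat x_i),&\hat y_i&=C_i(C_i^z)^+z_i+C_i\Pi_i\hat x_i,\\
\dot f_i&=-f_i+\hat y_i,&\dot\xi_i&=\Phi\xi_i+\Psi(f_i-v_i),\\
u_i&=-K_i\operatorname{col}(\hat x_i,f_i,\xi_i).
\end{aligned}\tag{5}$$
Note that $y_i-\hat y_i=C_i\Pi_i(x_i-\hat x_i)\in\mathcal U$. The gain $K_i$ stabilizes the nominal system with state $(x_i,f_i,\xi_i)$ and $\hat x_i=x_i$. It exists by Assumption 1 and the Hautus test.

**Step 3: designing the collaborative filter.** For $l=1,\dots,q$ and $k=1,\dots,\mu$, set
$$\begin{aligned}
\dot g_i&=-g_i+\tilde\zeta_i,\\
\dot\chi_i^{lk}&=A_\phi\chi_i^{lk}+b_k^{-1}B_\phi\big(\hat\zeta_i^{lk}+\iota_i\eta_i^{lk}-g_i\big),\\
v_i^l&=\frac1\mu\sum_kC_\phi\chi_i^{lk},\qquad
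\eta_i^{lk}=f_i-\sum_{l'<l}v_i^{l'}-C_\phi\chi_i^{lk}.
\end{aligned}\tag{6}$$
The message $\eta_i$ consists of the blocks $\eta_i^{lk}$, and $\hat\zeta_i^{lk}$ is the corresponding block of $\hat\zeta_i$.

**Step 4: obtaining the protocol.** Connect (5) and (6) by $v_i=\sum_lv_i^l$. The result has the form (4) with $m=pq\mu$. Each agent needs only its own model, $\psi$ and the $b_k$.

We have the following theorem.

**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if one of the following holds:*

1. *$\mathcal U=\{0\}$;*
2. *$\dim\mathcal U=1$ and $\psi(s)=s$.*

*In both cases it is solved by (5)–(6) with $\mu=b_1=1$.*

**Remark 1.** The proof of necessity does not use Assumption 1. It therefore also covers non-introspective agents, for which $C^z_\tau=0$ and $\mathcal U_\tau=\operatorname{im}C_\tau$.

To prove sufficiency we need a description of the closed loop.

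**Lemma 1.** *There are $\varepsilon_0\in(0,1]$ and $c>0$, independent of the network, of $\mu$ and of the $b_k$, with the following property. If $\|\Delta_i\|\le\varepsilon\le\varepsilon_0$ for all $i$, then there are stable real rational $p\times p$ matrices $D_i(s)$, with columns in the complexification of $\mathcal U$, such that*
$$\|D_i(s)\|+\|D_i'(s)\|\le\frac{c\,\varepsilon}{1+|s|^2},\qquad s\in\bar{\mathbb C}_+, \tag{7}$$
*and such that (5)–(6) achieves stability and regulation whenever*
$$\det\Big(I+\operatorname{diag}\{D_i(s)\}\big((I-\bar R(s)^q)\otimes I_p\big)\Big)\ne0,\qquad s\in\bar{\mathbb C}_+. \tag{8}$$
*Here $\bar R(s)=\frac1\mu\sum_kR_{\tilde L}(b_k\sigma(s))$.*

*Proof.* Choose $\varepsilon_0$ so that every local loop (1), (5) is Hurwitz for $\|\Delta_i\|\le\varepsilon_0$. Let $\Xi_i(s)$ be its transfer matrix from $v_i$ to $(x_i,u_i)$. By compactness, $\Xi_i$ and $\Xi_i'$ are bounded on $\bar{\mathbb C}_+$, uniformly in $\Delta_i$. Hence
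$$D_i(s)=\frac1{s+1}C_i\Pi_i(sI-A_i+H_iC_i^z)^{-1}\Delta_i\,\Xi_i(s)$$
satisfies (7).

Stack the agents' variables and replace the state $g$ by $e=f-(\tilde L^{-1}\otimes I)g$. Since $\tilde\zeta=(\tilde L\otimes I)(y-\mathbf 1\otimes y_r)$, we obtain
$$\begin{aligned}
\dot e_i&=-e_i+y_r-C_i\Pi_i(x_i-\hat x_i),\\
\dot\chi^{lk}&=(I\otimes A_\phi)\chi^{lk}+b_k^{-1}(\tilde L\otimes B_\phi)\Big(e-\sum_{l'<l}v^{l'}-(I\otimes C_\phi)\chi^{lk}\Big).
\end{aligned}$$
The closed loop is thus a feedback connection of two systems. The first consists of the local loops and the $e_i$. It is Hurwitz, and its transfer matrix from $v$ to $e$ is $-\operatorname{diag}\{D_i\}$.

The second consists of the $\chi^{lk}$. It is block triangular, and it is Hurwitz because $b_k\sigma(s)+\lambda\neq0$ for $s\in\bar{\mathbb C}_+$ and every eigenvalue $\lambda$ of $\tilde L$. Its transfer matrix from $e$ to $v$ is $(I-\bar R^q)\otimes I_p$. So (8) implies that the closed loop is Hurwitz.

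Every solution then converges to the unique solution that consists of $\psi$-signals. Along that solution, the companion form of $(\Phi,\Psi)$ forces $f=v$. Also $v=e$, since $\bar R^q$ vanishes to order at least $q$ at each root of $\psi$. Hence $g=0$, so $\tilde\zeta=0$ and $y_i=y_r$. ∎

*Proof of Theorem 1 (sufficiency).* If $\mathcal U=\{0\}$, then $D_i=0$ and (8) holds.

In the second case let the unit vector $h$ span $\mathcal U$, and put $\vartheta_i=h^{\mathsf T}D_ih$. Since $D_i=hh^{\mathsf T}D_i$, the determinant in (8) equals
$$\det\big(\sigma I+\operatorname{diag}\{1+\vartheta_i\}\tilde L\big)\big/\det(\sigma I+\tilde L).$$
Take $\varepsilon\le\varepsilon_0$ with $4c\varepsilon<1$. Then $1+\vartheta_i\ne0$ on $\bar{\mathbb C}_+$, which settles the point $s=0$.

As $\vartheta_i(0)$ is real, (7) gives $|\operatorname{Im}\vartheta_i(\jmath\nu)|\le2c\varepsilon|\nu|/(1+\nu^2)$. At $s=\jmath\nu\neq0$ we therefore have
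$$\operatorname{Re}\big[(1+\vartheta_i)\phi\big]=\frac{\operatorname{Im}\vartheta_i}{\nu}+\frac{1+\operatorname{Re}\vartheta_i+\nu\operatorname{Im}\vartheta_i}{1+\nu^2}\ge\frac{1-4c\varepsilon}{1+\nu^2}>0.$$
The function $(1+\vartheta_i)\phi-(1+\vartheta_i(0))/s$ is stable and strictly proper, and it has the same real part on the axis. By the minimum principle, $\operatorname{Re}[(1+\vartheta_i)\phi]>0$ on $\bar{\mathbb C}_+\setminus\{0\}$. There the matrix $\operatorname{diag}\{\sigma/(1+\vartheta_i)\}+\tilde L$ is strictly diagonally dominant. This proves (8) for every network. ∎

### C. Necessity of the conditions

Now let (4) be an arbitrary protocol. We test it on networks that have a single root, which listens to no other agent. The remaining agents are called *followers*.

A follower has state $\mathbf x_i=\operatorname{col}(x_i,x_{i,c})$ and *broadcast* $w_i=\operatorname{col}(y_i,\eta_i)\in\mathbb R^d$, where $d=p+m$. It satisfies
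$$\dot{\mathbf x}_i=\mathbf A\mathbf x_i-\mathbf B\sum_ja_{ij}(w_i-w_j),\qquad w_i=\mathbf C\mathbf x_i,$$
where, with $A$ and $B$ its true matrices,
$$\mathbf A=\begin{pmatrix}A+BH_cC^z&BE_c\\D_cC^z&A_c\end{pmatrix},\quad
\mathbf B=-\begin{pmatrix}BF_c&BG_c\\B_c&C_c\end{pmatrix},\quad
\mathbf C=\begin{pmatrix}C&0\\0&M_c\end{pmatrix}.$$
Define
$$\begin{aligned}
G(s)&=\mathbf C(sI-\mathbf A)^{-1}\mathbf B,\qquad T_\lambda(s)=\lambda G(I+\lambda G)^{-1},\\
P(\lambda,s)&=\det(sI-\mathbf A+\lambda\mathbf B\mathbf C)=P(0,s)\det(I+\lambda G(s)).
\end{aligned}$$
If a follower listens to one agent with weight $\lambda$, then $T_\lambda$ maps that agent's broadcast to its own. We write $Y=(I_p\ \ 0)$ and $\hat h=Y^{\mathsf T}h$ for $h\in\mathbb R^p$.

One family of errors will be used repeatedly. Let $h=C_\tau x_0$ with $C_\tau^zx_0=0$, and let $S=I+x_0\gamma^{\mathsf T}C_\tau$ with $\gamma\in\mathbb R^p$. For small $\gamma$, the pair $(SA_\tau S^{-1},SB_\tau)$ is an admissible perturbation. In the coordinates $\bar x=S^{-1}x$, the agent becomes
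$$\dot{\bar x}=A_\tau\bar x+B_\tau u,\qquad z=C_\tau^z\bar x,\qquad y=(I+h\gamma^{\mathsf T})C_\tau\bar x. \tag{9}$$
For a follower, this replaces the nominal $G_\tau$ by $(I+\hat h\gamma^{\mathsf T}Y)G_\tau$.

**Lemma 2.** *If the protocol tolerates $\varepsilon$ up to size $N\ge4$, then every admissible follower satisfies $P(\lambda,s)\ne0$ for $s\in\bar{\mathbb C}_+$, $\lambda\neq0$ and $|\arg\lambda|<\frac\pi2-\frac\pi{N-1}$.*

*Proof.* Place $N-1$ copies of the follower on a directed cycle with weights $a>0$, and let each listen to the root with weight $\kappa>0$. The closed-loop characteristic polynomial has the factors $P(\lambda,s)$ for $\lambda=\kappa$ and $\lambda=\kappa+a(1-e^{\pm2\pi\jmath/(N-1)})$. These values fill the stated sector. ∎

**Lemma 3.** *Suppose the protocol tolerates some $\varepsilon>0$ up to size $2$. Let $T_\lambda$, $\lambda>0$, belong to a nominal follower of any type, and let $h\in\mathcal U_\tau$ for any $\tau$. Then $YT_\lambda(s)\hat h-h$ vanishes at each root of $\psi$, to at least the multiplicity of that root.*

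*Proof.* Let the follower listen to a nominal root of type $\tau$ with weight $\lambda$. For each reference there is a unique solution consisting of $\psi$-signals. A $\psi$-signal that tends to zero is zero, so both outputs equal $y_r$ along this solution. Let $\operatorname{col}(y_r,\eta)$ be the root's broadcast.

Now perturb the root as in (9) with $\gamma=\delta h$ and small $\delta\neq0$, and use the reference $(I+\delta hh^{\mathsf T})y_r$. The previous root trajectory is still a solution, because its tracking error is still zero. The broadcast changes by $\hat h\varphi$, where $\varphi=\delta h^{\mathsf T}y_r$. By regulation, the follower's steady-state output changes by $h\varphi$. For $h\ne0$, the function $\varphi$ is an arbitrary scalar $\psi$-signal, and the claim follows. ∎

**Lemma 4.** *Suppose the protocol solves Problem 1. Let $W=T^{(k)}_{\lambda_k}(s)\cdots T^{(1)}_{\lambda_1}(s)$, where $s\in\bar{\mathbb C}_+$, the weights are positive, and the factors belong to arbitrary admissible followers. Then the spectral radius of $W$ is at most $1$. In particular $|\operatorname{tr}W|\le d$.*

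*Proof.* Otherwise $\rho Ww=w$ for some $w\ne0$ and some complex $\rho$ with $|\rho|<1$. For large $M$ we can write $\rho=\sum_{b=1}^{M-1}t_be^{2\pi\jmath b/M}$ with $t_b\ge0$ and $\sum t_b<1$.

Form a chain of the $k$ followers in which follower $l\ge2$ listens to follower $l-1$ with weight $\lambda_l$. Take $M$ copies of the chain, indexed modulo $M$. The first follower of copy $a$ listens to the last follower of copy $a+b$ with weight $\lambda_1t_b$, and to the root with weight $\lambda_1(1-\sum t_b)$.

With the root at rest, there is a solution in which the last follower of copy $a$ broadcasts $e^{2\pi\jmath a/M}we^{st}$. This contradicts stability. ∎

**Lemma 5.** *Let $0<\theta<\pi/4$. Let $P(\lambda,s)$ be a complex polynomial such that $P(0,s)\not\equiv0$ and $P(\lambda,0)$ has lowest term $a\lambda^k$, $a\neq0$. Suppose that near the origin $P$ has no zero with $\operatorname{Re}s>0$, $\lambda\ne0$ and $|\arg\lambda|<\pi/2-\theta$. Then the lowest homogeneous part of $P$ is*
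$$a\prod_{l=1}^k(\lambda+\kappa_ls),\qquad\kappa_l\ne0,\quad|\arg\kappa_l|\le\theta.$$

*Proof.* By the Weierstrass preparation theorem and the Newton–Puiseux theorem, near the origin $P=U\prod_{l=1}^k(\lambda-\lambda_l(s))$. Here $U(0,0)=a$, and each $\lambda_l$ is a nonzero convergent Puiseux series vanishing at $0$. Let its leading term be $-\kappa_ls^{e/f}$, with $e,f$ coprime positive integers.

Every analytic continuation of $\lambda_l$ is also a root. As $\arg s$ ranges over $(-\pi/2,\pi/2)+2\pi\mathbb Z$, the argument of the leading term covers $f$ equally spaced arcs of length $\pi e/f$. These arcs must miss an open arc of length $\pi-2\theta>\pi/2$. Therefore $(2-e)\pi/f>\pi/2$, which forces $e=f=1$.

The same condition now gives $|\arg\kappa_l|\le\theta$. Finally, $t^{-k}P(t\lambda,ts)$ tends to the stated product as $t\to0$. ∎

*Proof of Theorem 1 (necessity).* Suppose that Problem 1 is solvable and $\mathcal U\ne\{0\}$. The upper bound in Theorem 2 below, whose proof uses only Lemmas 2, 3 and 5, shows that $\psi$ has no nonzero root. So $\psi(s)=s^q$.

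Take nonzero vectors $h_1\in\mathcal U_\tau$ and $h_2\in\mathcal U_{\tau'}$, where the types and the vectors may coincide. We must show that $q=1$ and that $h_1$ and $h_2$ are parallel. For $\gamma$ in a small ball about zero, put
$$Z=sG_\tau,\quad Z_\gamma=Z+\hat h_1\gamma^{\mathsf T}YZ,\qquad
\tilde Z=sG_{\tau'},\quad\tilde Z_\gamma=\tilde Z+\hat h_2\gamma^{\mathsf T}Y\tilde Z.$$
Let $Z_*$ denote any of these matrices. By (9), each is $s$ times the transfer matrix $G$ of an admissible follower. They may have poles at $s=0$. We will extract a finite limit system and show that it is self-adjoint.

*(a) Characteristic polynomials.* By Lemma 2, Lemma 5 applies to each follower's polynomial $P$ for every $\theta\in(0,\pi/4)$. Hence all $\kappa_l$ are positive, and
$$\det(I+\lambda Z_*(s))=\frac{P(\lambda s,s)}{P(0,s)}\longrightarrow\prod_l(1+\lambda/\kappa_l)\qquad(s\to0).$$
So the characteristic polynomial of $Z_*$ converges to a polynomial with nonnegative real roots.

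By the Cayley–Hamilton theorem, for a fixed number $\sigma\notin(-\infty,0]$ the inverse $(\sigma I+Z_*)^{-1}$ is a polynomial in $Z_*$ whose coefficients converge as $s\to0$. Conversely, let $T=Z_*(\jmath I+Z_*)^{-1}$. Its characteristic polynomial has a limit that does not vanish at $1$. Hence $Z_*=\jmath T(I-T)^{-1}$ is a polynomial in $T$ with convergent coefficients.

*(b) Traces.* Let $s=\jmath\nu$ with $\nu>0$ small. Let $\mathcal W_\nu$ consist of $I$ and all finite products of the matrices
$$Z_*(\jmath tI+Z_*)^{-1}=T_{\nu/t}(\jmath\nu),\qquad t>\nu.$$
Let $M$ be a fixed linear combination of products of the $Z_*$. By (a), $M(\jmath\nu)$ is a combination of a fixed number of elements of $\mathcal W_\nu$, with bounded coefficients. Lemma 4 gives a constant $K_M$ such that
$$|\operatorname{tr}(M(\jmath\nu)W)|\le K_M\quad\text{for all small }\nu\text{ and all }W\in\mathcal W_\nu. \tag{10}$$

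*(c) Regulation.* Let $h\in\{h_1,h_2\}$. By Lemma 3, the nominal follower of type $\tau$ satisfies $YT_\lambda\hat h=h+s^qV(\lambda,s)/P(\lambda,s)$ with $V$ polynomial. For $\sigma>0$, put $\lambda=t$ and $s=t\sigma$. Lemma 5 gives
$$YZ(\sigma I+Z)^{-1}\hat h=h+\frac{t^q\sigma^qV(t,t\sigma)}{t^k\big(a\prod_l(1+\kappa_l\sigma)+O(t)\big)}.$$
Suppose that all $YZ^n\hat h$, $n\ge1$, have finite limits at $s=0$. By (a), the left side then has a finite limit for each $\sigma>0$. Comparing powers of $t$ shows that, for some polynomial $V_0$,
$$\lim_{s\to0}YZ(\sigma I+Z)^{-1}\hat h=h+\frac{\sigma^qV_0(\sigma)}{\prod_l(1+\kappa_l\sigma)}=h+O(\sigma^q). \tag{11}$$
The same statement holds for $\tilde Z$.

In particular, the vectors $Y\tilde Z^n\hat h_1$, $n\ge1$, cannot all tend to zero, since the limit in (11) would then be zero. So there are $\tilde\gamma$ and $n\ge1$ such that the rational function $\beta=\tilde\gamma^{\mathsf T}Y\tilde Z^n\hat h_1$ is bounded away from zero near $s=0$.

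*(d) A uniform bound.* For all $\gamma\in\mathbb R^p$ and integers $k,l\ge0$, the matrices
$$M_1=Z^l\hat h_1\gamma^{\mathsf T}YZ^{k+1},\qquad
M_2=Z^l\hat h_2\tilde\gamma^{\mathsf T}Y\tilde Z^n\,\hat h_1\gamma^{\mathsf T}YZ^{k+1}$$
are linear combinations of products of the $Z_*$. Moreover
$$\operatorname{tr}(M_1W)=\gamma^{\mathsf T}YZ^{k+1}WZ^l\hat h_1,\qquad
\operatorname{tr}(M_2W)=\beta\,\gamma^{\mathsf T}YZ^{k+1}WZ^l\hat h_2.$$
With $\hat H=(\hat h_1\ \ \hat h_2)$, (10) therefore yields
$$\|YZ^{k+1}WZ^l\hat H\|\le K_{kl}\quad\text{for all small }\nu\text{ and all }W\in\mathcal W_\nu. \tag{12}$$

*(e) The limit system.* Taking $W=I$ in (12) shows that the rational matrices $YZ^{k+1}\hat H$ have finite limits at $s=0$. By (a), these limits satisfy a linear recurrence. They thus have a minimal real realization
$$\lim_{s\to0}YZ^{k+1}\hat H=\Gamma X^k\Lambda,\qquad k\ge0.$$
Let $\Lambda_1$ be the first column of $\Lambda$, and put $X_\gamma=X+\Lambda_1\gamma^{\mathsf T}\Gamma$. Then
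$$YZ\,Z_{\gamma_1}\cdots Z_{\gamma_l}\hat H\longrightarrow\Gamma X_{\gamma_1}\cdots X_{\gamma_l}\Lambda, \tag{13}$$
because the two sides expand into the same polynomial in their respective Markov parameters.

By (13) and minimality, the limit of the characteristic polynomial of $Z_\gamma$ annihilates $X_\gamma$. So $X_\gamma$ has nonnegative real eigenvalues. It also follows from (a) that (13) remains true when factors $(\sigma I+Z_\gamma)^{-1}$ are inserted on the left and the corresponding factors $(\sigma I+X_\gamma)^{-1}$ on the right.

Now (11) becomes
$$\Gamma(\sigma I+X)^{-1}\Lambda=(h_1\ \ h_2)+O(\sigma^q). \tag{14}$$
By minimality $X$ is invertible, and so is $X_\gamma$ for small $\gamma$. Likewise (12) gives $\|\Gamma X^k\bar WX^l\Lambda\|\le K_{kl}$ for every finite product $\bar W$ of matrices $X_\gamma(\jmath tI+X_\gamma)^{-1}$ with $t>0$. By minimality, these products form a bounded set.

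*(f) Self-adjointness.* We have
$$\Big(X_\gamma\big(\tfrac{\jmath t}nI+X_\gamma\big)^{-1}\Big)^n\longrightarrow\exp(-\jmath tX_\gamma^{-1})\qquad(n\to\infty).$$
Hence these exponentials, for $t\ge0$ and small $\gamma$, generate a bounded semigroup. Their determinants have modulus one. The closure is a compact semigroup of invertible matrices, hence a compact group. It therefore preserves a Hermitian inner product $\langle\cdot,\cdot\rangle$.

All these $X_\gamma$ are self-adjoint for this inner product, and so is $X_\gamma-X=\Lambda_1\gamma^{\mathsf T}\Gamma$. By (14), $\Lambda_1\ne0$ and $\Gamma\neq0$. It follows that $\Gamma x=\langle x,\Lambda_1\rangle h_0$ for a fixed vector $h_0\ne0$.

Thus $\Gamma$ has rank one, and (14) shows that $h_1$ and $h_2$ are parallel. The coefficient of $\sigma$ in the first column of (14) is
$$-\Gamma X^{-2}\Lambda_1=-\langle X^{-1}\Lambda_1,X^{-1}\Lambda_1\rangle h_0\ne0.$$
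Hence $q=1$. ∎

## IV. Robustness Margin for Networks of Bounded Size

In this section we address Problem 2.

### A. Architecture of the protocol

We keep the two modules of Section III and use many branches with widely separated gains. A single branch can amplify a signal by a factor of order $N$. However, each Laplacian eigenvalue can contribute to this amplification in at most one branch at a given frequency. Averaging over $\mu$ branches reduces the factor to order $1+N/\mu$.

### B. Protocol design

Let $m\ge pq$. Steps 1, 2 and 4 are unchanged. In Step 3 we take
$$\mu=\lfloor m/(pq)\rfloor,\qquad b_k=Q^{2k}, \tag{15}$$
where $Q=Q(N)$ is given by Lemma 7 below. Unused channels carry zero.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c_1,c_2>0$, depending only on the nominal models and on $\psi$, such that the following hold.*

1. *For all $N$ and all $m\ge pq$, the protocol (5), (6), (15) gives*
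$$\varepsilon^*(N,m)\ge c_1\min\{1,m/N\}^q.$$
2. *If $\mathcal U\ne\{0\}$ and $\psi$ has a nonzero root, then for all $N$ and all $m\ge0$,*
$$\varepsilon^*(N,m)\le c_2\,(m+p)/N.$$

*Under the hypotheses of part 2, the least number of channels needed to tolerate a fixed $\varepsilon\in(0,c_1)$ is therefore $\Theta(N)$ as $N\to\infty$. If also $q=1$, then $\varepsilon^*(N,m)=\Theta(\min\{1,m/N\})$, uniformly in $N$ and $m\ge p$.*

**Remark 2.** The number $Q(N)$ is obtained by compactness, and we give no estimate for it. Theorem 2 does not determine the exact order for $m=o(N)$ when $q\ge2$, or when $\psi(s)=s$ and $\dim\mathcal U\ge2$. Neither theorem restricts nonlinear or time-varying protocols.

To obtain this result we need two bounds on Laplacian resolvents.

**Lemma 6.** *If a Laplacian $L$ has at most $n$ nonzero rows, then $\|R_L(\jmath\nu)\|_\infty\le8+n/3$ for all real $\nu\ne0$.*

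*Proof.* By scaling and conjugation we may take $\nu=1$. Let $x=R_L(\jmath)b$ with $\|b\|_\infty\le1$. Then
$$\sum_ja_{ij}(x_j-x_i)=\jmath(x_i-b_i). \tag{16}$$
Consider the support function $F(\theta)=\max_i\operatorname{Re}(e^{-\jmath\theta}x_i)$ of the polygon spanned by the $x_i$. If index $i$ attains the maximum, then (16) gives
$$\operatorname{Im}(e^{-\jmath\theta}x_i)\ge\operatorname{Im}(e^{-\jmath\theta}b_i)\ge-1.$$
The left side is the derivative of $\operatorname{Re}(e^{-\jmath\theta}x_i)$. Hence $F'\ge-1$ wherever $F$ is differentiable. With $F_0=\min F$, periodicity gives $\|x\|_\infty=\max F\le F_0+2\pi$.

If $F_0\le1$ we are done, so let $F_0>1$. A zero row has $x_i=b_i$ and never attains the maximum. The circle therefore splits into at most $n$ arcs, one for each vertex of the polygon, with lengths $t_k$ summing to $2\pi$.

On each arc $F''=-F\le-F_0$, and $F'\ge-1$ up to the right endpoint. Integration gives
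$$0=\int_0^{2\pi}F'\ge\sum_k\Big(-t_k+\frac{F_0t_k^2}2\Big)\ge-2\pi+\frac{2\pi^2F_0}n.$$
Thus $F_0\le n/\pi$. ∎

The next lemma shows that only eigenvalues on the scale of $\nu$ matter.

**Lemma 7.** *For every $N$ there is $Q>1$ with the following property. Let $L$ be a Laplacian of order at most $N+1$, and let $\nu\ne0$ be real. If $L$ has $n$ eigenvalues, counted with multiplicity, in the annulus $|\nu|/Q<|\lambda|<|\nu|Q$, then $\|R_L(\jmath\nu)\|_\infty\le9+n$.*

*Proof.* Suppose not. After scaling, there are counterexamples $L_t$ with $\nu=1$ and $Q_t\to\infty$. Passing to a subsequence, we may assume that their order and $n$ are constant, and that the stochastic matrices $J_t=(I+L_t)^{-1}$ converge to some $J$. At most $n$ eigenvalues of $J$ differ from $0$ and $1$.

For $\sigma>0$ and for $\sigma=\jmath$, the matrices
$$(I+(\sigma-1)J_t)^{-1}=I+(1-\sigma)(\sigma I+L_t)^{-1}$$
are bounded in $t$. For $\sigma=\jmath$ this follows from Lemma 6. Consequently
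$$R_{L_t}(\sigma)\longrightarrow R(\sigma):=\sigma J(I+(\sigma-1)J)^{-1}.$$

For $\sigma>0$ the matrix $R(\sigma)$ is stochastic. On the generalized kernel of $J$ it is a polynomial in $\sigma$ that vanishes at $0$. Being bounded for $\sigma>0$, this polynomial is zero, so $J=R(1)$ vanishes on that subspace. Hence $R(\infty)$ exists, is stochastic, and is the projection onto $\operatorname{im}J$ along $\ker J$.

A stochastic projection factors as $UV$ with $U,V$ stochastic and $VU=I$ [21], [22]. The rows of $V$ are the stationary distributions of its recurrent classes, and $U$ contains the absorption probabilities. Factor $R(\infty)$ in this way. The matrix $VJU$ represents $J$ on its image and is invertible. With $L'=(VJU)^{-1}-I$ we get
$$R(\sigma)=UR_{L'}(\sigma)V.$$
The matrix $R_{L'}(\sigma)=VR(\sigma)U$ is stochastic for $\sigma>0$ and equals $I-L'/\sigma+O(\sigma^{-2})$. Hence $L'$ is a Laplacian, and it has at most $n$ nonzero eigenvalues.

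A strongly connected component that listens to no outside node either corresponds to a single zero row or contains at least two nonzero rows. So a Laplacian with $n'$ nonzero rows has at least $n'/2$ nonzero eigenvalues. Thus $L'$ has at most $2n$ nonzero rows, and Lemma 6 gives $\|R(\jmath)\|_\infty\le8+2n/3$. This contradicts $\|R_{L_t}(\jmath)\|_\infty>9+n$. ∎

*Proof of Theorem 2.* *Part 1.* Adjoin the reference as an extra node. This gives the Laplacian
$$L_0=\begin{pmatrix}0&0\\-\operatorname{col}(\iota_i)&\tilde L\end{pmatrix},$$
which has at most $N$ nonzero eigenvalues, and $R_{\tilde L}$ is a block of $R_{L_0}$. For real $\nu\ne0$, the annuli of Lemma 7 belonging to $b_1\nu,\dots,b_\mu\nu$ are disjoint. Hence
$$\Big\|\frac1\mu\sum_kR_{\tilde L}(b_k\sigma)\Big\|_\infty\le9+\frac N\mu$$
for imaginary $\sigma$. By the maximum principle this holds on $\bar{\mathbb C}_+$, and so $\|\bar R(s)\|_\infty\le9+N/\mu$ there.

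Measure stacked vectors by the largest Euclidean norm of their blocks. By (7), condition (8) holds if $\varepsilon\le\varepsilon_0$ and
$$c\,\varepsilon\,\big(1+(9+N/\mu)^q\big)<1.$$
Since $\mu\ge m/(2pq)$, part 1 follows from Lemma 1.

*Part 2.* We may assume $N\ge6$, since $\varepsilon^*\le1$. Put $\theta=\pi/(N-1)<\pi/4$, and suppose that a protocol tolerates $\varepsilon\in(0,1]$ up to size $N$.

Let $\jmath\omega$, $\omega>0$, be a root of $\psi$. Choose a nominal model $(A,B,C,C^z)$ and a vector $x_0\in\ker C^z$ such that $h=Cx_0$ is a unit vector. Let $\mathbf A,\mathbf B,\mathbf C,P,T_\lambda$ belong to the nominal follower of this type. For complex $\delta$ define
$$\Theta(s)=(sI-A)x_0h^{\mathsf T}C,\qquad
P_\delta(\lambda,s)=\det\big(sI-\mathbf A+\lambda\mathbf B\mathbf C-\delta\operatorname{diag}\{\Theta(s),0\}\big).$$
This polynomial has degree at most $d=p+m$ in $\lambda$, because $\operatorname{rank}\mathbf{BC}\le d$.

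We first show that real errors produce $P_\delta$. Fix $s\in\bar{\mathbb C}_+$ with $|s-\jmath\omega|\le\omega/2$. The real matrices
$$\Delta^1=-\frac{\operatorname{Im}(\delta\Theta(s))}{\operatorname{Im}s},\qquad
\Delta^0=\operatorname{Re}(\delta\Theta(s))+\Delta^1\operatorname{Re}s$$
satisfy $\Delta^0-s\Delta^1=\delta\Theta(s)$, and their norms are $O(|\delta|)$ uniformly in $s$. So there is $c_0\in(0,1)$, depending only on the model and $\omega$, such that the agent
$$(I+\Delta^1)\dot x=(A+\Delta^0)x+Bu$$
is admissible whenever $|\delta|\le c_0\varepsilon$. At this $s$, its follower polynomial equals $P_\delta(\lambda,s)/\det(I+\Delta^1)$. Lemma 2 therefore gives $P_\delta(\lambda,s)\ne0$ for all such $s$ and $\delta$ and all nonzero $\lambda$ with $|\arg\lambda|<\pi/2-\theta$.

Next we compute $P_\delta$ on two lines. Let $\mathbf x_0=\operatorname{col}(x_0,0)$. Since $C^zx_0=0$, we have
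$$\operatorname{diag}\{\Theta(s),0\}=(sI-\mathbf A)\mathbf x_0\hat h^{\mathsf T}\mathbf C,\qquad\mathbf C\mathbf x_0=\hat h.$$
The determinant formula for a rank-one update gives
$$P_\delta=P\cdot\big(1-\delta\,\hat h^{\mathsf T}(I-T_\lambda)\hat h\big).$$
Using $T_0=0$ and Lemma 3, we obtain the polynomial identities
$$P_\delta(0,s)=(1-\delta)P(0,s),\qquad P_\delta(\lambda,\jmath\omega)=P(\lambda,\jmath\omega). \tag{17}$$

Apply Lemma 5 to $P_\delta(\lambda,\jmath\omega+s)$, once with $\delta=0$ and once with $\delta=\jmath c_0\varepsilon$. By the second identity in (17), both polynomials have the same $a$ and the same $k\le d$. By the first,
$$\prod_{l=1}^k\kappa_l(\delta)=(1-\delta)\prod_{l=1}^k\kappa_l(0).$$
Every $\kappa_l$ has argument of modulus at most $\theta$. Therefore
$$\frac\pi4c_0\varepsilon\le\arctan(c_0\varepsilon)=|\arg(1-\delta)|\le2d\theta,$$
which gives $\varepsilon\le8(m+p)/(c_0(N-1))$. ∎

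**Remark 3.** Normalizing the weights does not remove the obstruction. Both impossibility proofs need only followers of weighted in-degree less than one. Indeed, Lemma 5 is local, Lemma 3 enters through polynomial identities in $\lambda$, and Lemma 4 is used with weights $\nu/t<1$.

Duplicate the followers of such a network, and let each listen to its twin with the weight that raises its in-degree to one. The solutions in which twins agree are those of the original network. So both negative results hold, with a different $c_2$, even if the protocol only has to work when every non-root agent has in-degree one.

## V. Examples

We illustrate the conditions with two types of two-compartment agents:
$$A_\tau=\begin{pmatrix}-2&1\\1&-\tau\end{pmatrix},\quad B_\tau=\begin{pmatrix}1\\0\end{pmatrix},\quad C_\tau=\begin{pmatrix}0&1\end{pmatrix},\qquad\tau=1,2.$$
These models are controllable, have no finite zeros, and are observable from either state. In all three cases below, Assumption 1 holds and the nominal problem is solved by [4].

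- *Case 1:* Each agent measures its second state. Then $\mathcal U=\{0\}$, and Problem 1 is solvable for every $\psi$ satisfying Assumption 2.

- *Case 2:* Each agent measures its first state. Then $\mathcal U=\mathbb R$. Problem 1 is solvable for constant references, with one channel. It is unsolvable for ramps ($\psi=s^2$) and for sinusoids ($\psi=s^2+1$), whatever the number of channels. For sinusoids, $\varepsilon^*(N,m)=\Theta(\min\{1,m/N\})$ for $m\ge1$.

- *Case 3:* Each nominal agent consists of two uncoupled copies of its model, so $p=2$, and the references are constant. Type 1 measures the second state of its first copy and the first state of its second copy. Type 2 does the opposite. Then $\mathcal U_1$ and $\mathcal U_2$ are the two coordinate axes. Problem 1 is solvable for networks of either type alone, but not when the two types may be mixed.

## References

[1] R. Olfati-Saber, J. A. Fax and R. M. Murray. Consensus and cooperation in networked multi-agent systems. *Proc. IEEE*, 95, 2007.

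[2] P. Wieland, R. Sepulchre and F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica*, 47, 2011.

[3] T. Yang, A. Saberi, A. A. Stoorvogel and H. F. Grip. Output synchronization for heterogeneous networks of introspective right-invertible agents. *Int. J. Robust Nonlinear Control*, 24, 2014.

[4] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free protocol design for output and regulated output synchronization of heterogeneous multi-agent systems. arXiv:2012.14032, 2020.

[5] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. $H_\infty$ almost output and regulated output synchronization of heterogeneous multi-agent systems: a scale-free protocol design. arXiv:2104.08347, 2021.

[6] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh. Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

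[7] A. Ardelean, G. Casadei and P. Frasca. Scalable practical synchronization of heterogeneous linear systems. arXiv:2611.12423, 2026.

[8] B. A. Francis and W. M. Wonham. The internal model principle for linear multivariable regulators. *Appl. Math. Optim.*, 2, 1975.

[9] E. J. Davison. The robust control of a servomechanism problem for linear time-invariant multivariable systems. *IEEE Trans. Automat. Control*, 21, 1976.

[10] H. Kim, H. Shim and J. H. Seo. Output consensus of heterogeneous uncertain linear multi-agent systems. *IEEE Trans. Automat. Control*, 56, 2011.

[11] X. Wang, Y. Hong, J. Huang and Z.-P. Jiang. A distributed control approach to a robust output regulation problem for multi-agent linear systems. *IEEE Trans. Automat. Control*, 55, 2010.

[12] Y. Su, Y. Hong and J. Huang. A general result on the robust cooperative output regulation for linear uncertain multi-agent systems. *IEEE Trans. Automat. Control*, 58, 2013.

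[13] H. L. Trentelman, K. Takaba and N. Monshizadeh. Robust synchronization of uncertain linear multi-agent systems. *IEEE Trans. Automat. Control*, 58, 2013.

[14] D. Wang, W. Chen and L. Qiu. Synchronization of diverse agents via phase analysis. arXiv:2211.04261, 2022.

[15] R. Pates and E. Mallada. Robust scale-free synthesis for frequency control in power systems. *IEEE Trans. Control Netw. Syst.*, 6, 2019.

[16] J. Hansson and E. Tegling. A closed-loop design for scalable high-order consensus. *Proc. IEEE Conf. Decision and Control*, 2023.

[17] E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153, 2023.

[18] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

[19] G. Knese. Integrability and regularity of rational functions. *Proc. London Math. Soc.*, 111, 2015.

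[20] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 10, 1946.

[21] J. L. Doob. Topics in the theory of Markoff chains. *Trans. Amer. Math. Soc.*, 52, 1942.

[22] M. Coderch, A. S. Willsky, S. S. Sastry and D. A. Castanon. Hierarchical aggregation of singularly perturbed finite state Markov processes. *Stochastics*, 8, 1983.
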